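# Limits of faithful graphical representations of local independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is a faithful representation of a stochastic process if every dependence that it displays is present in the process. Mogensen (2024) constructs such a graph from exponentially many tests of local independence. We show how far this construction can be improved, using fully observed Gaussian vector autoregressions of order 1 with $n$ coordinates. Given the parameters, it is NP-hard to distinguish a process which is faithful to its causal graph, with $(n-1)(n-2)$ edges, from one for which no faithful graph has more than two edges. Given an independence oracle, a deterministic algorithm whose output is always faithful needs, in the worst case, $2^{n-2}-1$ tests for each edge that it outputs. Exhaustive testing is therefore optimal up to a factor $2+o(1)$ among such algorithms that recover a faithful causal graph. Finally, every maximally faithful graph has a number of edges within a factor $4n$ of the optimum, while a factor $n^{1-\eta}$ is NP-hard to achieve for every $\eta>0$, even if faithfulness can be checked for free. The examples have dense causal graphs and use exact cancellations.

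## 1 Introduction

A graph can approximate an independence model from two sides. Under the Markov property, every separation in the graph is an independence. Under faithfulness, every connection is a dependence, and the graph is a dependency map in the sense of Pearl (1988). For local independence and Granger causality (Didelez, 2008; Eichler, 2012), the first side is simple. If the pairwise and global Markov properties are equivalent, there is a unique minimal Markov graph, and it is found with one test per ordered pair of nodes.

Mogensen (2024) studies the other side. That paper characterizes faithfulness, introduces maximal faithfulness as a dual of causal minimality, and constructs the *edge-transitive graph*. This graph is faithful, and it equals the causal graph under Markov and faithfulness assumptions. The construction uses every conditioning set, and it has no guarantee on the number of edges retained when the causal graph is not faithful.

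In this paper, we ask if a faithful graph can be found faster, with fewer tests, or with close to the largest possible number of edges. Sections 3, 4, and 5 give lower bounds for these three questions, each of which nearly matches a simple upper bound. The main difficulty is to control all of the exponentially many Granger noncausalities of an actual process. We do this for two families of vector autoregressions (Proposition 2.2 and Theorem 5.3).

### 1.1 Granger Causality

Let $V$ be a set with $n$ elements. By a *VAR process* we mean the stationary solution of
$$X_t=\Phi X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z,$$
where $\Phi$ has spectral radius less than 1 and the $\varepsilon_t$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ is diagonal and positive definite, and it is the identity unless we say otherwise.

The *independence model* of the process, $\mathcal I$, consists of the triples $(A,B,C)$ of subsets of $V$ such that
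$$X^\beta_{t+1}\perp\!\!\!\perp X^A_{\le t}\mid X^C_{\le t}\quad\text{for all }\beta\in B.$$
A triple $(\alpha,\beta,C)$ with $\alpha,\beta\in V$ and $\alpha\notin C$ is *elementary*. We allow $\beta=\alpha$ and $\beta\notin C$. By Gaussianity, $(A,B,C)\in\mathcal I$ if and only if $(\alpha,\beta,C)\in\mathcal I$ for all $\alpha\in A\setminus C$ and $\beta\in B$. The $n^22^{n-1}$ elementary triples therefore determine $\mathcal I$.

### 1.2 Graph Prerequisites

Graphs on $V$ are directed and contain all self-edges. Self-edges are not counted, and $|\mathcal G|$ is the number of other edges of $\mathcal G$. We say that $\mathcal G$ is *empty* if $|\mathcal G|=0$. The *causal graph* of a VAR process, $\mathcal D$, contains $\alpha\to\beta$, $\alpha\ne\beta$, if and only if $\Phi_{\beta\alpha}\neq0$.

A nonendpoint occurrence of a node on a walk is a *collider* if both adjacent edges have a head at it, and otherwise it is a *noncollider*. Every node is an ancestor of itself.

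**Definition 1.1** ($\mu$-separation, Mogensen and Hansen, 2020). A walk from $\alpha\notin C$ to $\beta$, with at least one edge, is *$\mu$-connecting given $C$* if every collider is an ancestor of $C$, no noncollider is in $C$, and the last edge has a head at $\beta$. If such a walk exists in $\mathcal G$, we say that $(\alpha,\beta,C)$ is *connected* in $\mathcal G$, and otherwise that it is *separated*. We let $\mathcal I(\mathcal G)$ be the set of $(A,B,C)$ such that $(\alpha,\beta,C)$ is separated for all $\alpha\in A\setminus C$ and $\beta\in B$.

### 1.3 Faithfulness

**Definition 1.2.** We call $\mathcal G$ *faithful* if $\mathcal I\subseteq\mathcal I(\mathcal G)$. It is *maximally faithful* if, in addition, no proper supergraph is faithful. We let $\operatorname{opt}(\mathcal I)$ denote the largest number of edges of a faithful graph. A *violation* is an elementary triple which is in $\mathcal I$ and is connected in $\mathcal D$.

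Subgraphs of faithful graphs are faithful. If $\alpha\to\beta$ is not in $\mathcal D$, then $(\alpha,\beta,V\setminus\{\alpha\})\in\mathcal I$, so this edge is in no faithful graph. It follows that
$$\mathcal G\text{ is faithful}\iff \mathcal G\subseteq\mathcal D\text{ and no violation is connected in }\mathcal G.\tag{1}$$
In our examples no violation has $\alpha=\beta$, and the empty graph is therefore always faithful.

We use two weaker notions from Mogensen (2024). A process is *$k$-faithful* if every violation has $|C|>k$. It is *trek faithful* if no violation is connected in $\mathcal D$ by a walk without colliders.

### 1.4 Comparison with Earlier Results

For random vectors, Sadeghi (2017) characterizes faithfulness, and Uhler et al. (2013) study the geometry of its failure. Chickering et al. (2004) show that finding a sparse DAG with the Markov property is NP-hard, even with an independence oracle. Zhang et al. (2024) and Franquesa Monés et al. (2026) give exponential lower bounds on the number of tests in DAG models. These problems are easy for fully observed VAR processes, where $n(n-1)$ tests identify the causal graph.

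For local independence, Mogensen (2025) shows that Markov equivalence of graphs representing partially observed systems is coNP-complete. Mogensen and Kook (2026) use integer programming to find the graph which agrees best with a collection of tests. We are not aware of earlier lower bounds for constructing a faithful local independence graph.

## 2 Mean-Field Processes

In our first family, the coordinates interact through a single linear combination, $w^\top X_t$.

**Definition 2.1.** Let $V$ be the disjoint union of a nonempty set $W$ and a set $S$ of *sources*. Let $a\in(0,1)$ and $v>0$. Give each $i\in W$ a *weight* $x_i>0$ and a *ratio* $\rho_i>0$ such that, with $x(W)=\sum_{i\in W}x_i$,
$$x(W)\max_i\rho_i<a,\qquad a^2\max_i\rho_i<\min_i\rho_i.\tag{2}$$
The *mean-field process* has $\Phi=aI+uw^\top$, where
$$(u_i,w_i)=(\sqrt{x_i},-\rho_i\sqrt{x_i})\ \text{ for }i\in W,\qquad (u_i,w_i)=(0,\sqrt v)\ \text{ for }i\in S.$$

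Every eigenvalue of $\Phi$ equals $a$ or $a-\sum_i x_i\rho_i\in(0,a)$, so the process is stable. The causal graph consists of all edges into $W$.

For $O\subseteq V$, let $j=|S\setminus O|$ and define
$$\psi_O(r)=\Big(ar+jv+\sum_{i\in W\setminus O}x_i\rho_i(\rho_i-r)\Big)\Big(a-r\,x(W)-\sum_{i\in W\setminus O}x_i(\rho_i-r)\Big)-r.\tag{3}$$

**Proposition 2.2.** *The violations of a mean-field process are exactly the triples $(\alpha,\beta,C)$ such that $\alpha\in W\setminus C$, $\beta\in W\cap C$, and $\psi_{C\cup\{\alpha\}}(\rho_\alpha)=0$.*

Granger noncausality requires coefficients at all lags to vanish. Here it reduces to one equation in subset sums. The equation does not involve $\beta$, and the two sums in (3) ignore nodes with the same ratio as $\alpha$. One solution can therefore cancel a large number of edges.

## 3 Hardness of Faithful Representation

The PARTITION problem asks if a list of positive integers can be split into two parts with equal sums. It is NP-complete (Karp, 1972).

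**Theorem 3.1.** *From an instance of PARTITION one can compute, in polynomial time, rational parameters $(\Phi,\Sigma)$ of a VAR process with $|\mathcal D|=(n-1)(n-2)$ such that the following holds.*

1. *If the instance has no solution, then $\mathcal D$ is faithful.*
2. *If the instance has a solution, then every faithful graph has at most two edges.*

*In both cases, the process is $k$-faithful for every $k<(n-2)/4$.*

Unless P = NP, no polynomial-time algorithm can therefore find a faithful graph within a factor $o(n^2)$ of the optimum from the parameters of the process. Note that no graph has more than $n(n-1)$ edges.

Violations of faithfulness are detectable in principle under Markov and causal minimality assumptions (Mogensen, 2024, Theorem C.1). Theorem 3.1 shows that detecting them is NP-hard, even when the parameters are known.

## 4 Number of Tests

We now consider algorithms that only have access to an independence oracle. A *test* asks if $(A,B,C)\in\mathcal I$, for arbitrary sets $A$, $B$, and $C$.

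**Theorem 4.1.** *Let $\alpha\notin C$, $C\cup\{\alpha\}\ne V$, and $B\subseteq C$. There is a VAR process with complete causal graph such that the only elementary triples in $\mathcal I$ are $(\alpha,\beta,C)$, $\beta\in B$.*

For $B=\emptyset$, we obtain a process whose complete causal graph is faithful. We denote its independence model by $\mathcal I_0$. For $|B|=1$, we obtain a model which differs from $\mathcal I_0$ in a single, prescribed, elementary triple.

**Corollary 4.2.** *Consider an algorithm, possibly adaptive and randomized, whose output is faithful with probability at least $1-p$ for each process in Theorem 4.1. Let $p_e$ be the probability that its output contains the edge $e$ on input $\mathcal I_0$. The expected number of tests on this input is at least*
$$(2^{n-2}-1)\sum_e\max(p_e-p,0),$$
*where the sum is over edges between distinct nodes. In particular, a deterministic algorithm whose output is always faithful, and which outputs $\mathcal G$ on input $\mathcal I_0$, uses at least $(2^{n-2}-1)|\mathcal G|$ tests.*

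A single edge thus requires exponentially many tests. A deterministic method with the two guarantees of the edge-transitive graph must output the complete graph on $\mathcal I_0$. It needs $n(n-1)(2^{n-2}-1)$ tests, while $n^22^{n-1}$ tests are always enough.

## 5 Maximal Faithfulness

In this section, the cost of checking faithfulness is ignored, and we consider the size of the output.

### 5.1 The Edge-Transitive Graph

The edge-transitive graph, $\mathcal F_{\mathcal I}$, contains $\alpha\to\beta$ if and only if the following conditions hold for all $C\not\ni\alpha$ and all $\gamma,\delta$ (Mogensen, 2024, Definition 3.2).

- **E0** $(\alpha,\beta,C)\notin\mathcal I$.
- **E1** If $(\gamma,\alpha,C)\notin\mathcal I$, then $(\gamma,\beta,C)\notin\mathcal I$.
- **E2** If $\beta\in C$, $(\gamma,\beta,C)\notin\mathcal I$, and $(\alpha,\delta,C)\notin\mathcal I$, then $(\gamma,\delta,C)\notin\mathcal I$.
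- **E3** If $(\alpha,\gamma,C)\notin\mathcal I$, then $(\beta,\gamma,C)\notin\mathcal I$.

Violations that all start from one node can remove every edge.

**Proposition 5.1.** *For every $n\ge4$, there is a VAR process with $|\mathcal D|=(n-1)^2$ and only $n-2$ violations such that $\mathcal F_{\mathcal I}$ is empty and $\operatorname{opt}(\mathcal I)\ge(n-2)^2$. This process also has a maximally faithful graph with $n-1$ edges.*

One can do better by adding edges greedily to a faithful graph. This gives a maximally faithful graph after at most $n(n-1)$ checks of faithfulness.

**Proposition 5.2.** *For any independence model $\mathcal I$ and any maximally faithful graph $\mathcal G$, we have $\operatorname{opt}(\mathcal I)\le4(n-1)|\mathcal G|$.*

By Proposition 5.1, the factor is of the right order for maximally faithful graphs. We show next that no efficient method does much better.

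### 5.2 Faithful Graphs and Independent Sets

Let $\Gamma$ be a simple undirected graph on a set $S$. For $J\subseteq S$, let $\bar\Gamma[J]$ be the subgraph of its complement induced by $J$.

**Theorem 5.3.** *Let $V$ be the disjoint union of $S$ and $W$, where $|W|>|S|$. There is a VAR process whose causal graph consists of all edges from $S$ to $W$, such that $\mathcal I(\mathcal D)\subseteq\mathcal I$ and the following holds.*

1. *The violations are the triples $(\alpha,\beta,C)$ such that $W\subseteq C$ and $\alpha,\beta$ are in different connected components of $\bar\Gamma[S\setminus C]$.*
2. *A graph $\mathcal G\subseteq\mathcal D$ is faithful if and only if, for each $\delta\in W$, the parents of $\delta$ in $S$ form an independent set of $\Gamma$.*

This process is $(|W|-1)$-faithful. It is also trek faithful, as every walk between distinct nodes of $S$ has a collider.

The construction of $\mathcal F_{\mathcal I}$ commutes with relabeling of the nodes. The next result shows that this property alone can force an empty output.

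**Corollary 5.4.** *For every $n\ge5$ with $n\equiv1\pmod 4$, there is a trek faithful VAR process with $2^{(n^2-1)/8}$ maximally faithful graphs, each with $(n^2-1)/8$ edges. If a map from independence models to graphs commutes with relabeling and returns a faithful graph for this process, then it returns the empty graph.*

**Theorem 5.5.** *Let $0<\eta<1$. Unless P = NP, no polynomial-time algorithm finds a faithful graph with at least $\operatorname{opt}(\mathcal I)/n^{1-\eta}$ edges for every VAR process which is trek faithful and $\lfloor(1-\eta)n\rfloor$-faithful. This holds even if the algorithm is given $\mathcal D$, an independence oracle, and an oracle which decides if a graph is faithful.*

## 6 Discussion

Causal minimality and maximal faithfulness have dual definitions, but they behave very differently. The causally minimal graph is unique and cheap to find. There may be $2^{\Omega(n^2)}$ maximally faithful graphs, and finding a large faithful graph is hard for two separate reasons. Checking a candidate is hard (Theorem 3.1 and Corollary 4.2), and so is choosing between candidates (Theorem 5.5).

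These are worst-case results about exact independence, and they do not cover causal graphs of bounded degree. Theorem 3.1 uses parameters with polynomially many bits, and we do not claim that it holds when dependences are required to be of inverse-polynomial strength. Corollary 4.2 and Theorem 5.5 concern only the independence model and do not depend on an encoding of the parameters.

## A Prediction from a Subset of Coordinates

This appendix collects two standard facts. The use of the Kalman filter to compute Granger causality follows Barnett and Seth (2015).

For an elementary triple $(\alpha,\beta,C)$, we write $O=C\cup\{\alpha\}$ and $H=V\setminus O$. We call $\pi_t=E(X^\beta_{t+1}\mid X^O_{\le t})$ the *predictor*, and we write $\hat\xi_t=E(\xi_t\mid X^O_{\le t})$ for any process $\xi$.

**Lemma A.1.** *The predictor has a unique expansion in the variables $X^\gamma_{t-l}$, $\gamma\in O$, $l\ge0$, with square-summable coefficients. We have $(\alpha,\beta,C)\in\mathcal I$ if and only if all coefficients of $X^\alpha$ vanish. If $(\alpha,\beta,C)\notin\mathcal I$, this remains true under sufficiently small changes of $\Phi$.*

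*Proof.* The spectral density, $f$, is continuous and positive definite. The variance of a linear combination of the variables is therefore bounded above and below by positive multiples of the sum of the squared coefficients. This gives existence and uniqueness. By Gaussianity, the triple is in $\mathcal I$ if and only if $\pi_t$ is in the closed span of $X^C_{\le t}$, which gives the second claim.

For any $\zeta>0$, a sufficiently small change of $\Phi$ gives a spectral density between $(1-\zeta)f$ and $(1+\zeta)f$. Prediction error variances are therefore continuous in $\Phi$. The triple is outside $\mathcal I$ exactly when a strict inequality holds between two such variances. ∎

**Lemma A.2.** *Let $\Sigma=I$, let $\xi_t$ be a fixed linear function of $X_t$, and assume that*
$$\xi_t=F\xi_{t-1}+d_t+e_t,\qquad y_t=G\xi_{t-1}+\varepsilon^O_t.$$
*Assume that $y_t-X_t^O$ is linear in $X^O_{t-1}$, that $d_t$ is linear in $(X^O_t,X^O_{t-1})$, and that $e_t$ is linear in $\varepsilon^H_t$. Let $P=\operatorname{Cov}(\xi_t-\hat\xi_t)$ and $K=FPG^\top(I+GPG^\top)^{-1}$. Then*
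$$\hat\xi_t=F\hat\xi_{t-1}+d_t+K(y_t-G\hat\xi_{t-1}),\qquad P=(F-KG)PF^\top+\operatorname{Cov}(e_t).$$

*Proof.* By stationarity, $P$ does not depend on $t$. The innovation
$$y_t-G\hat\xi_{t-1}=G(\xi_{t-1}-\hat\xi_{t-1})+\varepsilon^O_t$$
is independent of $X^O_{\le t-1}$, and together they generate $X^O_{\le t}$. Regressing $\xi_t-d_t-F\hat\xi_{t-1}=F(\xi_{t-1}-\hat\xi_{t-1})+e_t$ on the innovation gives both equations. ∎

## B Proofs

### B.1 Mean-Field Processes

*Proof of Proposition 2.2.* Fix an elementary triple, and let
$$s=\sum_{i\in O}u_i^2,\qquad q=\sum_{i\in H}w_i^2,\qquad h=a+\sum_{i\in H}u_iw_i.$$
By (2), $0<h\le a<1$. Substituting the definitions of $u$ and $w$ shows that
$$\psi_O(r)=(q+hr)(h-sr)-r=qh-(1-h^2+qs)r-hsr^2.\tag{4}$$
Hence $\psi_O$ is strictly decreasing on $[0,\infty)$.

Let $Z_t=w^\top X_t$ and $Y_t=X_t-aX_{t-1}=uZ_{t-1}+\varepsilon_t$. Since $Z_t=aZ_{t-1}+w^\top Y_t$, we have
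$$Z_t=hZ_{t-1}+w_O^\top Y^O_t+w_H^\top\varepsilon^H_t.\tag{5}$$
Apply Lemma A.2 with $\xi=Z$, $y=Y^O$, $F=h$, and $G=u_O$. Define $\lambda=h/(1+sP)\in(0,h]$ and $\tau=\lambda P\geq 0$. The lemma gives $K=\tau u_O^\top$, $F-KG=h-s\tau=\lambda$, and $P=q+h\tau$. Therefore $\tau=(q+h\tau)(h-s\tau)$, so $\tau$ is the unique nonnegative root of $\psi_O$. Moreover,
$$\hat Z_t=\lambda\hat Z_{t-1}+\sum_{\gamma\in O}\kappa_\gamma Y^\gamma_t,\qquad \kappa_\gamma=\kappa_\gamma(O)=w_\gamma+\tau u_\gamma.\tag{6}$$
If $\alpha\in S$, then $\kappa_\alpha=\sqrt v\ne0$. If $\alpha\in W$, then $\kappa_\alpha=u_\alpha(\tau-\rho_\alpha)$, which vanishes if and only if $\psi_O(\rho_\alpha)=0$.

The predictor is $\pi_t=a\hat X^\beta_t+u_\beta\hat Z_t$. We apply Lemma A.1 in three cases.

*Case 1: $\beta\in C$.* The coefficients of $X^\alpha_t,X^\alpha_{t-1},\dots$ in $\pi_t$ have generating function
$$u_\beta\kappa_\alpha\,\frac{1-az}{1-\lambda z}.\tag{7}$$
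If $\beta\in W$, then $\alpha\to\beta$ is in $\mathcal D$, and the triple is a violation if and only if $\kappa_\alpha=0$. If $\beta\in S$, a walk from $\alpha$ with a final head at $\beta$ must end with the self-edge. It then has $\beta\in C$ as a noncollider, so the triple is separated.

*Case 2: $\beta=\alpha$.* The coefficient of $X^\alpha_t$ is $a+u_\alpha\kappa_\alpha\ge a+u_\alpha w_\alpha$, which is positive by (2). The triple is not in $\mathcal I$.

*Case 3: $\beta\in H$.* Apply Lemma A.2 with
$$\xi_t=\begin{pmatrix}Z_t\\X^\beta_t\end{pmatrix},\quad F=\begin{pmatrix}h&0\\u_\beta&a\end{pmatrix},\quad G=(u_O,\ 0),\quad e_t=\begin{pmatrix}w_H^\top\varepsilon_t^H\\ \varepsilon_t^\beta\end{pmatrix}.$$
We keep $P$ for the error variance of $\hat Z_t$ and let $P'$ be the covariance of the two errors. The second row of the gain is $\chi u_O^\top$, where $\chi=(u_\beta P+aP')/(1+sP)$. The off-diagonal entry of the covariance equation is $P'=\lambda(u_\beta P+aP')+w_\beta$. Solving it gives
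$$\chi=\frac{u_\beta P+aw_\beta}{(1-a\lambda)(1+sP)}.\tag{8}$$
The filter is $\hat X^\beta_t=\pi_{t-1}+\chi(u_O^\top Y^O_t-s\hat Z_{t-1})$, and therefore
$$\pi_t-a\pi_{t-1}=a\chi(u_O^\top Y^O_t-s\hat Z_{t-1})+u_\beta\hat Z_t.$$
By (6), the coefficients of $X^\alpha$ in $\pi_t$ have generating function
$$a\chi u_\alpha+\frac{(u_\beta-a\chi sz)\kappa_\alpha}{1-\lambda z}.$$
Since $\lambda u_\alpha+s\kappa_\alpha=hu_\alpha+sw_\alpha$, this vanishes identically if and only if
$$a\chi u_\alpha+u_\beta\kappa_\alpha=0\quad\text{and}\quad\chi\,(hu_\alpha+sw_\alpha)=0.\tag{9}$$

Assume first that $O\cap W=\emptyset$. If $\beta\in W$, the first equation reads $u_\beta\sqrt v=0$, which is false. If $\beta\in S$, every walk from $\alpha$ to $\beta$ enters and leaves $W$ along edges that point into $W$. It therefore has a collider in $W$. This collider is not an ancestor of $C\subseteq S$, so the triple is separated.

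Assume now that $O\cap W\ne\emptyset$ and that (9) holds. The number $hu_\alpha+sw_\alpha$ equals $s\sqrt v$ if $\alpha\in S$ and $u_\alpha(h-s\rho_\alpha)$ if $\alpha\in W$. Both are positive, the latter because $h-s\rho_\alpha\ge a-x(W)\max_i\rho_i>0$. Hence $\chi=0$. By (8), this requires $\beta\in W$ and $P=a\rho_\beta$. The first equation of (9) then gives $\kappa_\alpha=0$. Thus $\alpha\in W$ and
$$\rho_\alpha=\tau=\lambda P=a\lambda\rho_\beta\le a^2\rho_\beta,$$
which contradicts (2). There is no violation in Case 3. ∎

From now on, $m_\rho$ denotes the total weight of the nodes in $W\setminus O$ with ratio $\rho$.

*Proof of Theorem 3.1.* Let $c_1,\dots,c_l$ be the instance. We may assume that both parts of any solution have $l/2$ elements. To arrange this, take a number $L$ larger than the sum of the original integers, add $L$ to each of them, and append equally many copies of $L$. This preserves solvability.

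Let $|S|=2$, and let $W=W_2\cup W_3$ consist of two copies of $\{1,\dots,l\}$, so that $n=2l+2$. The nodes of $W_\rho$ have ratio $\rho$. Within each copy, the weights are proportional to the $c_i$, with totals $0.08$ in $W_2$ and $0.045$ in $W_3$. Let $a=0.585$ and $v=5.1625$. Condition (2) holds, as $0.375<a$ and $3a^2<2$. The causal graph has $(n-1)(n-2)$ edges.

To obtain rational parameters, divide coordinate $i\in W$ by $\sqrt{x_i}$ and multiply the sources by $\sqrt v$. This changes neither $\mathcal I$ nor $\mathcal D$. The pair $(u_i,w_i)$ becomes $(1,-\rho_ix_i)$ on $W$ and $(0,1)$ on $S$, and the noise variances become $1/x_i$ and $v$.

By (3),
$$\psi_O(3)=(1.755+jv-2m_2)(0.21+m_2)-3,\qquad 0\le m_2\le0.08,$$
$$\psi_O(2)=(1.17+jv+3m_3)(0.335-m_3)-2,\qquad 0\le m_3\le0.045.$$

For $j\le1$, the first expression is at most $7\cdot0.29-3<0$. For $j=2$, it is strictly increasing in $m_2$, and at $m_2=0.04$ it equals $12\cdot0.25-3=0$.

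For $j=0$, the second expression is at most $1.4\cdot0.335-2<0$. For $j=2$, it is at least $11\cdot0.29-2>0$. For $j=1$, it is strictly decreasing in $m_3$, and at $m_3=0.0225$ it equals $6.4\cdot0.3125-2=0$.

By Proposition 2.2, the violations are therefore the elementary triples with $\beta\in W\cap C$ that satisfy one of the following conditions.

- $\alpha\in W_3$, the set $O$ contains no source, and $O\cap W_2$ has half the weight of $W_2$.
- $\alpha\in W_2$, the set $O$ contains exactly one source, and $O\cap W_3$ has half the weight of $W_3$.

Every violation has $|C|\ge l/2=(n-2)/4$. If the instance has no solution, there are no violations, and $\mathcal D$ is faithful.

Assume that it has a solution. Let $\alpha,\beta\in W$ be distinct and let $\sigma\in S$. Let $O$ contain the entire copy to which $\alpha$ belongs and one part of a solution in the other copy. As either part may be used, we can ensure that $\beta\in O$. If $\alpha\in W_2$, we also include the source different from $\sigma$. Then $(\alpha,\beta,O\setminus\{\alpha\})$ is a violation and $\sigma\notin O$.

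By (1), a faithful graph contains neither $\alpha\to\beta$ nor $\alpha\leftarrow\sigma\to\beta$. Thus it has no edges between distinct nodes of $W$, and each of the two sources has at most one child in $W$. ∎

### B.2 Processes with One Source

**Lemma B.1.** *Let $S=\{\sigma\}$ and $a=1/2$, and let all weights be equal, with $x(W)=0.01$. Let one node $\gamma\in W$ have ratio 2 and all others ratio 1 or 3. Let $\gamma\in O_0\subseteq W$. There is a $v>0$ such that $\psi_{O_0}(2)=0$ and the following holds.*

1. *If $\alpha\in O$ and $\kappa_\alpha(O)=0$, then $\alpha=\gamma$ and $O\subseteq W$.*
2. *For $O\subseteq W$, the number $\psi_O(2)$ is a function of $(m_1,m_3)$ which is strictly increasing in $m_1$ and strictly decreasing in $m_3$.*

*Proof.* Condition (2) holds, as $0.03<1/2$ and $3/4<1$. For $O\subseteq W$,
$$\psi_O(2)=(1+v+3m_3-m_1)(0.48-m_3+m_1)-2,$$
where $m_1,m_3\in[0,0.01]$. Solving $\psi_{O_0}(2)=0$ gives $v\in[3,3.3]$. The first factor is then at least $3.99$ and the second lies in $[0.47,0.49]$. Differentiation gives claim 2.

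For claim 1, we use (4). For all $O$, we have $0.47\le h\le0.5$, $s\le0.01$, and $jv\le q\le jv+0.09$. If $\sigma\in O$, then $\psi_O(1)\le0.59\cdot0.5-1<0$, so $\tau<1$. If $\sigma\notin O$, then $\psi_O(1)\ge3.47\cdot0.46-1>0$ and $\psi_O(3)\le4.89\cdot0.5-3<0$, so $1<\tau<3$. ∎

*Proof of Theorem 4.1.* Let $O_0=C\cup\{\alpha\}$ and choose $\sigma\notin O_0$. We proceed in three steps.

*Step 1.* Apply Lemma B.1 with $\gamma=\alpha$, with ratio 3 on $C$, and with ratio 1 on $W\setminus O_0$. For $O_0$, we have $m_3=0$, and $m_1$ is as large as possible. Any other set $O$ with $\alpha\in O\subseteq W$ has larger $m_3$ or smaller $m_1$, so $\psi_O(2)<0$. Among all the numbers $\kappa_{\alpha'}(O)$, $\alpha'\in O\subseteq V$, only $\kappa_\alpha(O_0)$ is therefore zero. As there is only one source, Cases 2 and 3 above show that no elementary triple $(\alpha',\beta',C')$ with $\beta'\notin C'$ is in $\mathcal I$.

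*Step 2.* Replace $u_\sigma=0$ by a small $\zeta>0$, and replace $a$ by $a-\zeta w_\sigma$. All entries of $u$ and $w$ are now nonzero, so the causal graph is complete. The derivations of (6) and (7) used only stability and $0<h<1$. They remain valid, with $\tau$ the nonnegative root of the right-hand side of (4).

For $O_0$, the numbers $s$, $q$, and $h$ are unchanged, so $\kappa_\alpha(O_0)=0$. By continuity, the other $\kappa_{\alpha'}(O)$ remain nonzero. By Lemma A.1, elementary triples with $\beta'\notin C'$ remain outside $\mathcal I$. It follows from (7) that the elementary triples in $\mathcal I$ are exactly $(\alpha,\beta,C)$, $\beta\in C$.

*Step 3.* Define a vector $\varphi$ by $\varphi_i=1$ on $C\setminus B$ and $\varphi_i=0$ on $B\cup(V\setminus O_0)$, with $\varphi_\alpha$ chosen such that $u^\top\varphi=0$. Add $\zeta'\varphi$ to column $\alpha$ of $\Phi$. For small $\zeta'>0$, the process is stable, its graph is complete, and no triple enters $\mathcal I$ (Lemma A.1).

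Let $O=O_0$, and keep the definitions $Z_t=w^\top X_t$ and $Y_t=X_t-aX_{t-1}$. Equation (5) still holds, as $\varphi_H=0$. Lemma A.2 now applies with $y_t=Y^O_t-\zeta'\varphi_OX^\alpha_{t-1}$ and the same $F$, $G$, and $e_t$. Since $u_O^\top y_t=u_O^\top Y^O_t$, the recursion (6) is unchanged, and $X^\alpha$ does not enter $\hat Z$. For $\beta\in C$, the predictor is
$$aX^\beta_t+u_\beta\hat Z_t+\zeta'\varphi_\beta X^\alpha_t.$$
Hence $(\alpha,\beta,C)\in\mathcal I$ if and only if $\beta\in B$. ∎

*Proof of Corollary 4.2.* Fix an edge $e=(\alpha\to\beta)$, $\alpha\ne\beta$. There are $2^{n-2}-1$ sets $C$ with $\beta\in C\subsetneq V\setminus\{\alpha\}$. For each of them, Theorem 4.1 gives a model $\mathcal I_1$ whose only elementary triple is $(\alpha,\beta,C)$. No graph containing $e$ is faithful for $\mathcal I_1$.

The models $\mathcal I_0$ and $\mathcal I_1$ give different answers only to tests $(A,\{\beta\},C)$ with $A\setminus C=\{\alpha\}$. Run the algorithm on both models with the same random choices. If it outputs $e$ on $\mathcal I_0$ without making such a test, then it also outputs $e$ on $\mathcal I_1$. This has probability at most $p$. Such a test is therefore made on $\mathcal I_0$ with probability at least $p_e-p$. The sets of tests belonging to different triples are disjoint, and we sum over the triples. ∎

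*Proof of Proposition 5.1.* Apply Lemma B.1 with ratio 3 on $W'=W\setminus\{\gamma\}$ and with $|O_0|=2$. The weights are equal, so for $\gamma\in O\subseteq W$ we have $\psi_O(2)=0$ if and only if $|O|=2$. The violations are therefore the $n-2$ triples $(\gamma,\beta,\{\beta\})$, $\beta\in W'$.

Every edge is excluded from $\mathcal F_{\mathcal I}$.

- An edge into $\sigma$ fails E0 with $C=\{\sigma\}$.
- An edge $\gamma\to\beta$, $\beta\in W'$, fails E0 with $C=\{\beta\}$.
- An edge $\alpha\to\beta$ with $\beta\in W'$ and $\alpha\ne\gamma$ fails E1 with $C=\{\beta\}$, as $(\gamma,\alpha,C)\notin\mathcal I$ and $(\gamma,\beta,C)\in\mathcal I$.
- For an edge $\alpha\to\gamma$, choose $\beta\in W'\setminus\{\alpha\}$. The edge fails E3 with $C=\{\beta\}$, as $(\alpha,\beta,C)\notin\mathcal I$ and $(\gamma,\beta,C)\in\mathcal I$.

Removing all edges between $\gamma$ and other nodes from $\mathcal D$ leaves $(n-2)^2$ edges, and this graph is faithful by (1).

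Finally, consider the graph consisting of the $n-1$ edges into $\gamma$. A walk from $\gamma$ with a final head at $\beta\in W'$ ends with the self-edge and is blocked by $\beta$, so the graph is faithful. Adding any other edge of $\mathcal D$ creates a walk $\gamma\to\beta$ or $\gamma\leftarrow\alpha\to\beta$ which connects a violation. The graph is therefore maximally faithful. ∎

### B.3 Maximal Faithfulness

*Proof of Proposition 5.2.* Let $J$ be the set of endpoints of the edges of $\mathcal G$, ignoring self-edges, so that $|J|\le2|\mathcal G|$. Let $e$ be an edge between distinct nodes in some faithful graph, and assume that it has no endpoint in $J$. If we add $e$ to $\mathcal G$, every $\mu$-connecting walk is $\mu$-connecting either in $\mathcal G$ or in the graph with the single edge $e$. Both graphs are faithful, and so is their union. This contradicts maximality. Hence $e$ has an endpoint in $J$, and there are at most $2(n-1)|J|$ such edges. ∎

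The next proof combines orthogonal representations of graphs (Lovász, 1979) with a genericity argument of the kind used by Meek (1995).

*Proof of Theorem 5.3.* Let $a=1/2$ and $0\le b<1$, and consider
$$X^S_t=aX^S_{t-1}+\varepsilon^S_t,\qquad X^W_t=bX^W_{t-1}+\Lambda X^S_{t-1}+\varepsilon^W_t.$$
This process is stable for every $\Lambda\in\mathbb R^{W\times S}$. Let $Q=\Lambda^\top\Lambda$. We call $\Lambda$ *admissible* if $Q_{\alpha\beta}=0$ whenever $\alpha$ and $\beta$ are adjacent in $\Gamma$.

*The filter.* Fix an elementary triple, and let $R=S\setminus O$, $T=W\cap O$, and $G=\Lambda_{TR}$. The observed sources are independent of $X^R$. Lemma A.2 gives
$$\hat X^R_t=(aI-KG)\hat X^R_{t-1}+K\big(X^T_t-bX^T_{t-1}-\Lambda_{T,S\setminus R}X^{S\setminus R}_{t-1}\big),\tag{10}$$
where the last bracket equals $GX^R_{t-1}+\varepsilon^T_t$. If $T=\emptyset$, then $\hat X^R_t=0$.

Rotate $X^R$ and this bracket by the orthogonal factors of a singular value decomposition of $G$. The filtering problem then splits into independent scalar problems. For the singular value $\sqrt s$, the error variance $p(s)$ solves $p=a^2p/(1+sp)+1$, so it is the positive root of $sp^2+(1-a^2-s)p-1$. It follows that
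$$K=g(G^\top G)G^\top,\qquad g(s)=\frac{a\,p(s)}{1+s\,p(s)},$$
and that $\|aI-KG\|\le a$. The root $p(s)$ is simple, so $g$ is analytic in a neighborhood of $[0,\infty)$. Thus $K$ is real analytic in $\Lambda$, and it does not depend on $b$. Since $0<g(s)<a/s$ for $s>0$, the function $g$ is not a polynomial.

*Independences that hold for all admissible $\Lambda$ and all $b$.* In the graph with all edges from $S$ to $W$, the following elementary triples are separated.

- $\beta\in S\cap C$. The last self-edge makes $\beta$ a noncollider.
- $\alpha,\beta\in W$ are distinct and $R=\emptyset$. Every walk has a source in $C$ as a noncollider.
- $\alpha\in S$, $\beta\in R$, and $T=\emptyset$. Every walk has a collider in $W$, which is not an ancestor of $C$.

They are all in $\mathcal I$. In the first case, the predictor is $aX^\beta_t$. In the second, the coordinates in $W$ are independent up to time $t+1$ given $X^S_{\le t}$. In the third, only sources are involved, and these are independent.

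Now let $W\subseteq C$, and let $\alpha,\beta$ be in different components of $\bar\Gamma[S\setminus C]$. The predictor is $a\hat X^\beta_t$. By (10), the coefficients of $X^\alpha$ in $\hat X^R_t$ have generating function
$$-z\,\big(I-z\,[aI-g(Q_{RR})Q_{RR}]\big)^{-1}g(Q_{RR})\,Q_{R\alpha}.$$
By admissibility, $Q_{RR}$ is block diagonal with respect to the components, and $Q_{R\alpha}$ is supported on the component of $\alpha$. Entry $\beta$ is therefore zero, and the triple is in $\mathcal I$. It is connected by $\alpha\to\delta\leftarrow\beta\to\beta$ for any $\delta\in W$.

*The remaining triples with $\alpha\ne\beta$.* Let $b=0$. The predictor is $a\hat X^\beta_t$ for $\beta\in R$ and $\Lambda_{\beta S}\hat X^S_t$ for $\beta\in W$. For each remaining triple, we select one coefficient of $X^\alpha$ and give an admissible $\Lambda$ for which it is nonzero. Unspecified entries of $\Lambda$ are zero.

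1. $\alpha\in S$, $\beta\in W$. The coefficient of $X^\alpha_t$ is $\Lambda_{\beta\alpha}$. Take $\Lambda_{\beta\alpha}=1$.
2. $\alpha\in W$, $\beta\in R$. The coefficient of $X^\alpha_t$ is $aK_{\beta\alpha}$. For $\Lambda_{\alpha\beta}=1$, it equals $ag(1)$.
3. $\alpha,\beta\in W$, $R\neq\emptyset$. The coefficient of $X^\alpha_t$ is $\Lambda_{\beta R}K_{R\alpha}$. For $\Lambda_{\alpha\gamma}=\Lambda_{\beta\gamma}=1$, with one $\gamma\in R$, it equals $g(1)$ or $g(2)$.
4. $\alpha\in S$, $\beta\in R$, $\emptyset\ne T\ne W$. The coefficient of $X^\alpha_{t-1}$ is $-a(K\Lambda_{T\alpha})_\beta$. Choose $\gamma\in T$ and $\delta\in W\setminus T$, and let $\Lambda_{\gamma\alpha}=\Lambda_{\delta\alpha}=\Lambda_{\gamma\beta}=1$ and $\Lambda_{\delta\beta}=-1$. The columns are orthogonal, and the coefficient equals $-ag(1)$.
5. $\alpha\in S$, $\beta\in R$, $T=W$, and there is a path of length $l\geq1$ from $\alpha$ to $\beta$ in $\bar\Gamma[S\setminus C]$. The coefficient of $X^\alpha_{t-1}$ is $-a(g(Q_{RR})Q_{R\alpha})_\beta$. Let $E$ be the adjacency matrix of the path. For $s>0$ and small $\zeta$, there is an admissible $\Lambda$ with $Q=sI+\zeta E$. Expanding $g(sI+\zeta E_{RR})$ in powers of $\zeta$ shows that the coefficient is
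$$-a\,\frac{g^{(l-1)}(s)}{(l-1)!}\,\zeta^l+O(\zeta^{l+1}).$$
As $g$ is not a polynomial, this is nonzero for a suitable $s$ and small $\zeta\neq0$.

These triples are connected in $\mathcal D$. In the first three cases, use the walks $\alpha\to\beta$, $\alpha\leftarrow\beta\to\beta$, and $\alpha\leftarrow\gamma\to\beta$. In the last two, use $\alpha\to\gamma\leftarrow\beta\to\beta$ with $\gamma\in T$.

*A common choice of parameters.* Consider the pairs $(\Theta,Q)$ such that $\Theta\in\mathbb R^{W\times S}$ has orthonormal columns and $Q$ is positive definite with zeros on the edges of $\Gamma$. They form a connected real-analytic manifold. Indeed, the set of $\Theta$ is connected because $|W|>|S|$, and the set of $Q$ is a nonempty, open, convex subset of a linear space.

The analytic map $(\Theta,Q)\mapsto\Theta Q^{1/2}$ takes admissible values. Its image is dense among the admissible matrices, as is seen by taking a polar decomposition and replacing $Q$ by $Q+\zeta I$. None of the finitely many coefficients selected above therefore vanishes identically on the manifold. The zero set of each is closed and nowhere dense, so we can fix $\Lambda$ such that all are nonzero. By item 1, all entries of $\Lambda$ are nonzero.

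We now take $b>0$ small, which preserves these dependences by Lemma A.1. It remains to consider $\alpha=\beta$. The coefficient of $X^\alpha_t$ is $a$ if $\alpha\in S$. If $\alpha\in W$, it is $b+(GK)_{\alpha\alpha}\ge b$, since $GK$ is positive semidefinite. These triples are therefore not in $\mathcal I$. This proves $\mathcal I(\mathcal D)\subseteq\mathcal I$ and claim 1.

*Faithful graphs.* Assume that $\delta\in W$ has parents $\alpha,\beta$ in $\mathcal G$ that are adjacent in $\Gamma$. Then $(\alpha,\beta,V\setminus\{\alpha,\beta\})$ is a violation, and it is connected in $\mathcal G$ by $\alpha\to\delta\leftarrow\beta\to\beta$.

Conversely, assume that all parent sets are independent. Consider a $\mu$-connecting walk in $\mathcal G$ from $\alpha$ to $\beta$ given $C\supseteq W$, where $\alpha,\beta\in S\setminus C$. Every occurrence of a node in $W$ is a collider, so the walk uses no self-edge in $W$. It can therefore move from a source $\alpha'$ to a different source $\beta'$ only through a subwalk $\alpha'\to\delta\leftarrow\beta'$. Here $\alpha'$ and $\beta'$ are endpoints or noncolliders, so they are outside $C$. As parents of $\delta$, they are not adjacent in $\Gamma$. Hence $\alpha$ and $\beta$ are in the same component of $\bar\Gamma[S\setminus C]$, and the triple is not a violation. Claim 2 follows from (1). ∎

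*Proof of Corollary 5.4.* Write $n=2N+1$, where $N$ is even. Apply Theorem 5.3 with $|S|=N$, $|W|=N+1$, and $\Gamma$ a perfect matching. A maximally faithful graph is obtained by choosing, for each node of $W$, one endpoint of each matching edge as a parent. There are $N(N+1)/2=(n^2-1)/8$ such binary choices.

By Theorem 5.3, $\mathcal I$ is invariant under automorphisms of $\Gamma$ and permutations of $W$. These act transitively on the edges from $S$ to $W$. A faithful graph which is invariant under them is therefore either empty or equal to $\mathcal D$, and $\mathcal D$ is not faithful. ∎

*Proof of Theorem 5.5.* Let $\iota(\Gamma)$ denote the size of a largest independent set of a graph $\Gamma$ on $N$ nodes. For every $\eta'>0$, it is NP-hard to approximate $\iota(\Gamma)$ within a factor $N^{1-\eta'}$ (Zuckerman, 2007, stated for cliques).

Given $\Gamma$, consider the process in Theorem 5.3 with $|W|=\lceil2/\eta\rceil N$. It is trek faithful, and $|W|-1\ge(1-\eta)n$ because $N+1\le\eta n$. Its causal graph is known, and the descriptions in Theorem 5.3 allow us to answer both oracles in polynomial time from $\Gamma$. The parameters of the process need not be computed.

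We have $\operatorname{opt}(\mathcal I)=|W|\,\iota(\Gamma)$. In a faithful graph with at least $\operatorname{opt}(\mathcal I)/n^{1-\eta}$ edges, some node of $W$ has at least $\iota(\Gamma)/n^{1-\eta}$ parents in $S$, and they form an independent set. Since $n^{1-\eta}\le N^{1-\eta/2}$ for large $N$, an algorithm as in the theorem would imply P = NP. ∎
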